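# Learning Collective Wisdom with Correlated Errors and Unknown Centralities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a continuous-time dynamics by which agents learn their susceptibilities in the Abelson model. The network is any strongly connected directed graph, and the initial errors may be arbitrarily correlated. Error variances and each agent's total link weight are normalized to be at most one. The agents share a clock and exchange vectors with their neighbors. Each knows her own row of the error covariance, and nobody knows any centrality. We prove that the consensus variance converges to its global infimum. Moreover, at time $t$ it exceeds a benchmark, defined by the influence available in a discussion of length $T$, by at most a universal constant times $(T+1)/t$. This excess does not depend on the size or mixing time of the network. When information is measured in hops, the order of the general bound is optimal among deterministic local rules. For bounded opinions, the covariance can be replaced by the agents' own guesses on $m$ independent past topics whose answers are never revealed, at an expected cost of $O(\sqrt{\log(8t)/m})$.

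## I. Introduction

A group can be more accurate than its members because their mistakes partly cancel. Two things spoil this cancellation. The first is unequal influence: when opinions are pooled through a network, a few central individuals can determine the outcome however large the group is [1], [2]. The second is dependence: people who use the same sources make the same mistakes. Individuals can rarely rewire their society, but each can decide how readily to change her mind. It is natural to ask whether this freedom is enough to overcome both obstacles.

For uncorrelated errors, Como, Fagnani and Proskurnikov [3] show that best responses lead to optimal self-confidence in the French–DeGroot model. These responses involve sums over the whole population. Baković, Como, Fagnani, Proskurnikov and Tegling [4] obtain a distributed counterpart for the Abelson model [5], in which each agent descends the variance of her own neighborhood. Their agents must know eigenvector centralities, which depend on the entire network, and the guarantee is asymptotic. They leave open the case of correlated errors, as well as learning in parallel with the discussion. More recently, Tian et al. [6] optimized susceptibilities in the Friedkin–Johnsen model for independent estimates with known biases, and gave a convergent distributed implementation.

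We return to the problem of [4], allowing arbitrary correlations and withholding the centralities. Each agent keeps an appraisal of the others, averages it with those of her neighbors, and raises her confidence whenever her own opinion would improve it. A conservation law shows that the resulting social power is a centrality-weighted average of the appraisals. Good appraisals therefore give good susceptibilities, although the centralities are never estimated.

Several ingredients have precedents. Averaging estimates of the other players' actions is standard in Nash equilibrium seeking [7]. Liang, Song and Yuan [8] obtain uniform weights on row-stochastic networks by letting each node reset her own entry of an averaged vector. In suitable variables, our dynamics is a projected consensus flow [9] with Halpern's anchoring [10]. The closest finite-time results concern regression with labels along paths on which every $M$ consecutive agents together see all features. There, Kearns, Roth and Ryu [11] prove excess error $O(M/\sqrt D)$ at depth $D$, and Bateni et al. [12] find the sharp order $M^2/D$ for that protocol. We share their idea that slow progress certifies near-optimality. Their protocol does not produce susceptibilities, and our bound needs no coverage of the whole population.

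### A. Contributions and paper outline

Under the connectivity and normalization assumptions in the abstract, our main result, Theorem 3, bounds the learned variance at every time, with an error term independent of the network. It implies convergence to the optimum for every covariance (Corollary 4). The same optimum is reached by a modified discussion that runs in parallel with learning, in which agents remember their initial guesses. Theorem 5 replaces the covariance by bounded past opinions. Theorems 6 and 7 determine the limits of deterministic rules that see only $\ell$ hops. In particular, for uncorrelated unit-variance errors and at least $\ell+3$ agents, the best worst-case variance lies between $1/(\ell+2)$ and $1/(\ell+1)$.

Section II states the model and the results, and Section III proves the theorems. Section IV gives examples and Section V concludes.

## II. Problem setup

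### A. Notation

Vector inequalities are entrywise. We write $\mathbb 1$ for the all-ones vector, $\delta_i$ for the $i$th coordinate vector, and $[\mathbf z]$ for the diagonal matrix with diagonal $\mathbf z$. The Euclidean norm is $|\cdot|$, and $b_+=\max(b,0)$. The set of probability vectors in $\mathbb R^n$ is $\Delta$, and $\nu(S)=\sum_{j\in S}\nu_j$.

### B. The Model

The agents $\mathcal V=\{1,\dots,n\}$ are the nodes of a directed graph $\mathcal G$. A link from $i$ to $j\ne i$, of weight $W_{ij}>0$, means that $i$ listens to $j$. All other entries of $W$ are zero. The Laplacian is $L=[W\mathbb 1]-W$. We denote by $B_\ell(i)$ the set of agents reachable from $i$ along at most $\ell$ links.

Agent $i$ starts from the guess $x_i(0)=\theta+\xi_i$ of an unknown number $\theta$. The error vector $\xi$ has mean zero and an arbitrary, possibly singular, covariance matrix $\Sigma$. The following is assumed throughout.

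**Assumption 1.** The graph $\mathcal G$ is strongly connected, and $\sum_jW_{ij}\le1$ and $\Sigma_{ii}\le1$ for every $i$.

The two inequalities fix the units of time and opinion. Strong connectivity gives a unique centrality vector $\mu\in\Delta$ with $\mu^\top L=0$, and $\mu>0$.

For susceptibilities $\mathbf z>0$, the Abelson model

$$\dot x_i=z_i\sum_jW_{ij}(x_j-x_i)\tag{1}$$

reaches the consensus $w(\mathbf z)^\top\mathbf x(0)$, as shown in [4, Appendix]. The social power $w(\mathbf z)$ and the variance of this consensus are

$$w_i(\mathbf z)=\frac{\mu_i/z_i}{\sum_j\mu_j/z_j},\qquad v(\mathbf z)=w(\mathbf z)^\top\Sigma\,w(\mathbf z).$$

Every positive vector in $\Delta$ is a social power. Hence the infimum of $v$ is

$$v^*=\min_{w\in\Delta}w^\top\Sigma w.$$

Changing the nonnegative link weights cannot improve on $v^*$ either.

We now define the learning dynamics. Agent $i$ holds a *confidence* $y_i=1/z_i$ and an *appraisal* $a_i\in\mathbb R^n$, with total mass $c_i=\mathbb 1^\top a_i$. The learning clock starts at $t=1$, with $y_i(1)=1$ and $a_i(1)=\delta_i$, and

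$$\begin{aligned}
g_i&=\big(1-c_i-(\Sigma a_i)_i\big)_+,\\
\dot y_i&=g_i-\tfrac2t\,y_i,\\
\dot a_i&=\sum_jW_{ij}(a_j-a_i)+g_i\delta_i-\tfrac2t\,a_i.
\end{aligned}\tag{2}$$

Agent $i$ uses only her own rows of $W$ and $\Sigma$ and the appraisals of those she listens to. Her local cost is

$$R_i=(1-c_i)^2+a_i^\top\Sigma a_i,$$

and $g_i=(-\tfrac12\,\partial R_i/\partial a_{ii})_+$. Thus she gains confidence when more weight on her own opinion would lower this cost. The next result is proved in the Appendix.

**Proposition 1.** System (2) has a unique solution on $[1,\infty)$. It satisfies $a_i\ge0$, $c_i>0$, $0<y_i(t)\le t$, and

$$\sum_i\mu_ia_i(t)=[\mu]\,\mathbf y(t).\tag{3}$$

The *running opinions* $\hat x_i(t)=a_i(t)^\top\mathbf x(0)/c_i(t)$ are unbiased, start from $x_i(0)$, and obey

$$c_i\dot{\hat x}_i=\sum_jW_{ij}c_j(\hat x_j-\hat x_i)+g_i\,(x_i(0)-\hat x_i).\tag{4}$$

The dynamics can therefore be used in two ways. The agents may stop learning at time $t$ and run (1) with the fixed profile $\mathbf z(t)$. They may also hold the discussion (4) while they learn.

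To assess the outcome at a finite time we need a benchmark. Let $X_u$ be the continuous-time random walk with jump rates $W_{ij}$. Let $h_i(S,T)$ be the probability that this walk, started at $i$, visits $S\subseteq\mathcal V$ by time $T$. Equivalently, $h_i(S,T)$ is the weight of $S$ in $x_i(T)$ when the members of $S$ are stubborn and everyone else has susceptibility one.

For $T\ge0$ and $\alpha\in(0,1]$, call $\nu\in\Delta$ *$(T,\alpha)$-accessible* to agent $i$ if

$$\alpha\,\nu(S)\le h_i(S,T)\qquad\text{for all }S\subseteq\mathcal V.$$

Let $V_i(T,\alpha)$ be the minimum of $\nu^\top\Sigma\nu$ over these vectors. Since $\delta_i$ is accessible, $V_i\le1$. The following examples are verified in the Appendix.

**Proposition 2.**

(a) Suppose a planner runs (1) with a deterministic measurable schedule $\mathbf z(u)\in[0,1]^n$. The weights of the initial opinions in $x_i(T)$ are $(T,1)$-accessible to $i$.

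(b) If every link has weight at least $p$, then every $\nu\in\Delta$ supported on $B_k(i)$ is $(2k,p^k/2)$-accessible to $i$.

(c) Let $t_{\rm hit}$ be the largest expected hitting time of one agent from another. Every $\nu\in\Delta$ is $(2t_{\rm hit},1/2)$-accessible to every agent.

We can now state the main result. Throughout,

$$C=4000,\qquad \kappa=\frac{T+1}{\alpha}.$$

**Theorem 3.** For all $t\ge1$, $T\ge0$ and $\alpha\in(0,1]$, the solution of (2) satisfies

$$v(\mathbf z(t))\le\sum_i\mu_iV_i(T,\alpha)+\frac{C\kappa}{t},\tag{5}$$

$$\max_i\operatorname{Var}[\hat x_i(t)]\le\max_iV_i(T,\alpha)+\frac{C\kappa}{t}.\tag{6}$$

The dynamics does not depend on $T$ or $\alpha$, so it meets all of these bounds at once. By Proposition 2(a), it competes with a planner who knows $W$ and $\Sigma$ and controls a discussion of length $T$. That planner may even use a different schedule for the benefit of each agent. Learning for time $C(T+1)/\varepsilon$ comes within $\varepsilon$ of this benchmark on every network.

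By Proposition 2(b), the crowd also competes with the best weighted averages of its neighborhoods. For example, if the errors are uncorrelated, the link weights are at least $p$, and $n>k$, then $|B_k(i)|\ge k+1$ and

$$v(\mathbf z(t))\le\frac1{k+1}+\frac{2C(2k+1)}{p^k\,t}.$$

For fixed $p$, every growing sequence of such networks thus becomes wise in the sense of [1], however concentrated its centralities are. It suffices that the learning time diverges, at any rate.

Proposition 2(c) gives global optimality.

**Corollary 4.** Both $v(\mathbf z(t))$ and every $\operatorname{Var}[\hat x_i(t)]$ lie between $v^*$ and $v^*+2C(2t_{\rm hit}+1)/t$. If $w^*\in\Delta$ attains $v^*$, all running opinions converge in mean square to $w^{*\top}\mathbf x(0)$. If $\Sigma$ is positive definite, then

$$y_i(t)\longrightarrow\frac{w_i^*}{(1+v^*)\mu_i}.$$

For diagonal positive definite $\Sigma$, the limit is $z_i=(1+1/v^*)\mu_i\Sigma_{ii}$. This point belongs to the optimal set of [4], and it is reached without knowledge of $\mu$.

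Knowledge of $\Sigma$ can be removed as well. Suppose the agents have made guesses

$$\mathbf x^{(k)}=\theta_k\mathbb 1+\xi^{(k)}\in[-1,1]^n,\qquad k=1,\dots,m,\tag{7}$$

on past topics. The $\theta_k$ are unknown fixed numbers. The vectors $\xi^{(k)}$ are independent, each with mean zero and covariance $\Sigma$. Run (2) with $\Sigma$ replaced by

$$\hat\Sigma=\frac1m\sum_k\mathbf x^{(k)}\mathbf x^{(k)\top}.$$

The system then closes in the variables $y_i$, $c_i$ and $b_{ik}=a_i^\top\mathbf x^{(k)}$, because $(\hat\Sigma a_i)_i=\frac1m\sum_kx_i^{(k)}b_{ik}$. Each agent updates $m+2$ numbers. Besides her link weights and her neighbors' messages, she needs only her own past guesses. In particular, no identifiers are needed.

**Theorem 5.** Under (7), for all $t\ge1$, $T\ge0$ and $\alpha\in(0,1]$,

$$\mathbb E\,v(\mathbf z(t))\le\sum_i\mu_iV_i(T,\alpha)+\frac{C\kappa}{t}+2\sqrt{\frac{\log(8t)}m}.$$

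Here $v$ and $V_i$ refer to the true covariance $\Sigma$.

Finally, we ask whether another rule could do better. An *$\ell$-local rule* assigns $z_i>0$ as a deterministic function of $n$, $i$, the rows of $W$ indexed by $B_\ell(i)$, and the principal submatrix of $\Sigma$ on $B_\ell(i)$. Its computations are unrestricted.

**Theorem 6.** Let $\ell\ge1$.

(a) There is an $\ell$-local rule such that, for all $W$, $\Sigma$, $T$ and $\alpha$,

$$v(\mathbf z)\le\sum_i\mu_iV_i(T,\alpha)+\frac{41C\kappa}{\ell}.$$

(b) Let $1\le k\le\ell$ be an integer, $T=10k$ and $\alpha=1/2$. For every $\ell$-local rule there are a directed cycle and a covariance for which every $V_i(T,\alpha)$ is zero and $v(\mathbf z)\ge\kappa/(528\,\ell)$.

So the error term has the right order. The last result shows that the benchmark cannot be replaced by $v^*$, even without correlations. It also gives an almost exact answer in that case, with no lower bound on the link weights.

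**Theorem 7.** Let $\ell\ge1$ and $n\ge\ell+3$.

(a) There is an $\ell$-local rule with $v(\mathbf z)\le1/(\ell+1)$ for every network and every diagonal positive definite $\Sigma$.

(b) For $\Sigma=I$ and any $\ell$-local rule, the supremum of $v(\mathbf z)$ over networks on $n$ agents is at least $1/(\ell+2)$, although $v^*=1/n$.

## III. Analysis

The proof of Theorem 3 follows the local cost backwards in time along the random walk. If an accessible weighting improves on an agent's appraisal, then the walk is likely to meet either agents who are gaining confidence or appraisals that disagree. We bound the total amount of each.

### The learning dynamics in residual variables

In $\mathbb R^{n+1}$, define

$$\phi_0=(1,0),\qquad \phi_i=(1,\Sigma^{1/2}\delta_i),\qquad r_i=\phi_0-\sum_{j\in\mathcal V}a_{ij}\phi_j.$$

Then $|\phi_i|\le\sqrt2$, $|r_i|^2=R_i$, $\langle\phi_0,r_i\rangle=1-c_i$ and $g_i=\langle\phi_i,r_i\rangle_+$. System (2) gives

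$$\dot r_i=\sum_jW_{ij}(r_j-r_i)-g_i\phi_i+\frac2t(\phi_0-r_i).\tag{8}$$

Set

$$D_i=\sum_jW_{ij}|r_j-r_i|^2,\qquad Q_i=2\langle\phi_0,r_i\rangle-R_i=1-|\phi_0-r_i|^2\le1.$$

We collect these scalars into vectors $R,D,Q,g,c\in\mathbb R^n$. From (8) and the identity $2\langle r_i,r_j-r_i\rangle=R_j-R_i-|r_j-r_i|^2$, we obtain

$$\dot R_i=-(LR)_i-D_i-2g_i^2+\frac2t(Q_i-R_i).$$

Let $P_u=e^{-uL}$ be the transition matrix of the walk. Integrating the derivative of $s^2P_{t-s}R(s)$ and using $R_i(1)=\Sigma_{ii}\le1$ gives

$$t^2R(t)\le\mathbb 1+\int_1^tP_{t-s}\big(2sQ(s)-s^2D(s)\big)\,ds.\tag{9}$$

Since $Q\le\mathbb 1$ and $D\ge0$, it follows that

$$R_i\le1,\qquad|\phi_0-r_i|\le2,\qquad0<c_i\le2.\tag{10}$$

Next, $\dot c=-Lc+g-2c/t$. The derivative of $sP_{t-s}c(s)$ is therefore $P_{t-s}(sg(s)-c(s))$, and (10) yields

$$\int_1^ts\,P_{t-s}\,g(s)\,ds\le4t\,\mathbb 1.\tag{11}$$

### The proof of Theorem 3

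Fix $T$ and $\alpha$, and put $H=T+1$, so that $\kappa=H/\alpha$. Define

$$\psi(v)=\frac v{1+v}=\min_{b\in\mathbb R}\big[(1-b)^2+b^2v\big],\qquad\rho_i=\psi(V_i(T,\alpha)).$$

**Lemma 8.** Let $F(s)=72\kappa\,s\,g(s)+s^2D(s)$. For $s\ge2H$,

$$2sQ(s)\le2s\rho+528\kappa\,\mathbb 1+\frac1H\int_0^HP_uF(s-u)\,du.$$

*Proof.* Fix $i$ and $s$. Let $\nu$ attain $V_i=V_i(T,\alpha)$, and write

$$f_j=\langle\phi_j,r_i(s)\rangle,\qquad J=\sum_j\nu_j(f_j)_+.$$

The vector $b=(1+V_i)^{-1}\sum_j\nu_j\phi_j$ satisfies $|\phi_0-b|^2=\rho_i$ and $\langle b,r_i(s)\rangle\le J$. Hence

$$Q_i(s)=2\langle\phi_0-b,r_i\rangle-|r_i|^2+2\langle b,r_i\rangle\le\rho_i+2J.\tag{12}$$

To bound $J$, start the walk at $i$ and consider $\zeta_u=r_{X_u}(s-u)$ for $0\le u\le H$. On this interval, $s-u\ge s/2\ge1$. In Dynkin's formula, the generator of the walk cancels the averaging term of (8). Thus

$$\zeta_u-\zeta_0=M_u+\int_0^u\Big(g_{X_{u'}}(s-u')\,\phi_{X_{u'}}-\frac{2(\phi_0-\zeta_{u'})}{s-u'}\Big)\,du',$$

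where $M$ is the martingale of compensated jumps of $\zeta$. Put

$$M^*=\sup_{u\le H}|M_u|,\qquad G=\int_0^Hg_{X_u}(s-u)\,du.$$

The expected sum of squared jumps is $\mathbb E|M_H|^2=\mathbb E\int_0^HD_{X_u}(s-u)\,du$. With Doob's inequality, we get

$$\mathbb EG=\int_0^H(P_ug(s-u))_i\,du,\qquad\mathbb E(M^*)^2\le4\int_0^H(P_uD(s-u))_i\,du.\tag{13}$$

Moreover, by (10),

$$\sup_{u\le H}|\zeta_u-\zeta_0|\le M^*+\sqrt2\,G+8H/s.$$

Suppose the walk stays at some agent $j$ throughout an interval of length one inside $[0,H]$. For each $u$ in that interval,

$$f_j=\langle\phi_j,\zeta_u\rangle+\langle\phi_j,\zeta_0-\zeta_u\rangle\le g_j(s-u)+\sqrt2\,|\zeta_u-\zeta_0|.$$

Integrating over the interval gives

$$f_j\le Z:=3G+\sqrt2\,M^*+12H/s.\tag{14}$$

For a level $\beta>0$, let $S_\beta=\{j:f_j>\beta\}$. The walk visits $S_\beta$ by time $T$ with probability at least $\alpha\nu(S_\beta)$. Its jump rate is at most one. By the strong Markov property, it then stays put for one time unit with probability at least $e^{-1}>1/3$. Therefore (14) implies

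$$\nu(S_\beta)\le\frac3\alpha\,\mathbb P(Z>\beta).$$

Now fix $\lambda>0$ and integrate over $\beta\ge\lambda$. Using $(x-\lambda)_+\le x^2/(4\lambda)$ with $x=\sqrt2M^*$, we find

$$J\le\lambda+\frac3\alpha\,\mathbb E(Z-\lambda)_+\le\lambda+\frac3\alpha\Big(3\,\mathbb EG+\frac{12H}s+\frac{\mathbb E(M^*)^2}{2\lambda}\Big).$$

Choose $\lambda=96\kappa/s$ and apply (13). The result is

$$4sJ\le528\kappa+\frac1H\int_0^H\Big(P_u\Big[36\kappa s\,g(s-u)+\frac{s^2}4D(s-u)\Big]\Big)_i\,du.$$

Since $s\le2(s-u)$, the expression in square brackets is at most $F(s-u)$. Together with (12), this proves the lemma. ∎

We claim that, for all $t\ge1$,

$$\mu^\top R(t)\le\mu^\top\rho+\frac{1000\kappa}t,\qquad\max_iR_i(t)\le\max_i\rho_i+\frac{1000\kappa}t.\tag{15}$$

For $t\le2H$ this follows from $R\le\mathbb 1$, so let $t>2H$. Since $F\ge0$, the semigroup property and the substitution $s'=s-u$ give

$$\frac1H\int_0^H\!\int_{2H}^tP_{t-s}P_uF(s-u)\,ds\,du\le\int_1^tP_{t-s'}F(s')\,ds'.$$

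In (9), use $Q\le\mathbb 1$ on $[1,2H]$ and Lemma 8 on $[2H,t]$. By the last display, the terms containing $D$ cancel. By (11), the terms containing $g$ contribute at most $288\kappa t\,\mathbb 1$. Hence

$$t^2R(t)\le\int_{2H}^t2s\,P_{t-s}\rho\,ds+\big(4H^2+528\kappa t+288\kappa t\big)\mathbb 1.$$

Here $4H^2\le2\kappa t$. Each $P_u$ is stochastic and satisfies $\mu^\top P_u=\mu^\top$, so (15) follows.

It remains to return to variances. First,

$$R_i=(1-c_i)^2+c_i^2\operatorname{Var}[\hat x_i]\ge\psi(\operatorname{Var}[\hat x_i]).$$

Second, let $Y=\mu^\top\mathbf y$. The conservation law (3) gives

$$\sum_i\mu_ir_i=\phi_0-Y\sum_jw_j(\mathbf z)\phi_j.$$

Convexity of the squared norm then yields

$$\psi(v(\mathbf z))\le(1-Y)^2+Y^2v(\mathbf z)\le\mu^\top R.\tag{16}$$

All variances involved lie in $[0,1]$, where $\psi$ is concave and $\psi'\ge1/4$. In particular, $\mu^\top\rho\le\psi(\sum_i\mu_iV_i)$. Thus (15) implies (5) and (6). ∎

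We record a consequence for later use. Take $T=0$ and $\alpha=1$ in (15), and note that $\rho_i\le1/2$. For $t\ge C$, (16) gives $(1-Y)^2\le3/4$. Since $y_j\le t$, we conclude that

$$Y\ge1/8\quad\text{and}\quad w_j(\mathbf z(t))\le8t\,\mu_j\qquad\text{for }t\ge C.\tag{17}$$

### The proof of Corollary 4

The variance bounds follow from Theorem 3 and Proposition 2(c). For $w\in\Delta$, optimality of $w^*$ gives $w^{*\top}\Sigma(w-w^*)\ge0$. Hence

$$(w-w^*)^\top\Sigma(w-w^*)\le w^\top\Sigma w-v^*.$$

Taking $w=a_i/c_i$ proves convergence in mean square. If $\Sigma$ is positive definite, the same inequality shows that $w(\mathbf z(t))\to w^*$. Finally, (15) and (16) give

$$(1+v^*)\Big(Y-\frac1{1+v^*}\Big)^2=(1-Y)^2+Y^2v^*-\psi(v^*)\longrightarrow0.$$

The limit of $y_i=Yw_i/\mu_i$ follows. ∎

### The proof of Theorem 5

We may assume $t\ge C$, since $v\le1$. Let $\tau=\frac1m\sum_k\theta_k^2$. Then $\mathbb E\hat\Sigma=\Sigma+\tau\mathbb 1\mathbb 1^\top$, so the unknown answers add the same constant $\tau$ to the cost of every probability vector. This is the principle behind Capon's minimum-variance estimator [13].

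The matrix $\hat\Sigma$ is positive semidefinite with diagonal entries at most one. Theorem 3 and (17) therefore apply to each realization. Use as comparison vectors the deterministic minimizers that define $V_i$ for $\Sigma$. Write $w=w(\mathbf z(t))$ and $\Gamma=\mathbb E\hat\Sigma-\hat\Sigma$. Taking expectations in (5) and cancelling $\tau$ gives

$$\mathbb E\,v(\mathbf z(t))\le\sum_i\mu_iV_i+\frac{C\kappa}t+\mathbb E[w^\top\Gamma w].$$

We bound the last term by a change of measure, as in PAC-Bayesian analysis [14]. Each $\hat\Sigma_{ij}$ is an average of $m$ independent variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Gamma_{ij}}\le e^{\lambda^2/(2m)}$. By Jensen's inequality and (17),

$$\exp\big(\lambda\,\mathbb E[w^\top\Gamma w]\big)\le\mathbb E\sum_{i,j}w_iw_je^{\lambda\Gamma_{ij}}\le(8t)^2\sum_{i,j}\mu_i\mu_j\,\mathbb Ee^{\lambda\Gamma_{ij}}\le(8t)^2e^{\lambda^2/(2m)}.$$

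The choice $\lambda=2\sqrt{m\log(8t)}$ completes the proof. ∎

### The proof of Theorem 6

**(a)** For $\ell<40C$ any rule satisfies the bound. Otherwise, set $t=\ell/40$ and consider the Picard iterates of (2) on $[1,t]$, starting from the constant initial state. By induction, the $k$th iterate of $a_i$ is supported on $B_k(i)$. Likewise, the $k$th iterates of $a_i$ and $y_i$ depend only on the data available to a $k$-local rule.

In the norm $\max_i\max(\|a_i\|_1,|y_i|)$, the vector field is $6$-Lipschitz. By Proposition 1 and (10), the solution stays within distance $3t$ of its initial state. The error of the $\ell$th iterate is therefore at most

$$3t\,\frac{(6t)^\ell}{\ell!}\le3t\Big(\frac{6e}{40}\Big)^\ell\le\varepsilon:=\ell\,2^{-\ell}.$$

Let $\tilde y_i$ be the $\ell$th iterate of $y_i$ at time $t$, increased by $\varepsilon$. Then $y_i(t)\le\tilde y_i\le y_i(t)+2\varepsilon$, and $\tilde z_i=1/\tilde y_i$ defines an $\ell$-local rule.

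By (17), $w(\tilde{\mathbf z})$ is a mixture of $w(\mathbf z(t))$ and another probability vector, the latter with weight at most $16\varepsilon$. Convexity gives

$$v(\tilde{\mathbf z})\le v(\mathbf z(t))+16\varepsilon\le v(\mathbf z(t))+1/\ell.$$

Now apply (5).

**(b)** Let $q=\lceil\ell/(3k)\rceil+1$ and $n=3kq$. Take the cycle with $W_{i,i+1}=1$, indices modulo $n$. Its centralities are uniform. Divide it into $q$ blocks, each made of three consecutive runs of $k$ agents.

Let $\eta_{b,1},\eta_{b,2}$, for $b=1,\dots,q$, be uncorrelated variables with mean zero and variance one. Given $\omega\in\{1,2\}^q$, assign to the agents in the three runs of block $b$ the errors

$$-\eta_{b,\omega_b},\qquad\eta_{b,1},\qquad\eta_{b,2},$$

in this order. Within $5k$ links of any agent there are two agents with opposite errors. By Markov's inequality, the walk visits both by time $10k$ with probability at least $1/2$. Equal weights on these two agents show that $V_i(10k,1/2)=0$.

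An agent in the second or third run needs more than $n-3k\ge\ell$ links to reach the first run of her own block. Her susceptibility therefore does not depend on $\omega_b$.

Let $N_b$ be the sum of $1/z_i$ over the first run of block $b$. Let $A_b$ be the same sum over the run with error $\eta_{b,\omega_b}$, and $A_b'$ the sum over the remaining run. Then

$$v=\frac{|N-A|^2+|A'|^2}{\big(\sum_b(N_b+A_b+A_b')\big)^2}.$$

Changing $\omega_b$ interchanges $A_b$ and $A_b'$. Hence $|A|^2-|A'|^2$ averages to zero over $\omega$, and some $\omega$ has $|A|\le|A'|$. For this $\omega$, the Cauchy–Schwarz inequality gives

$$\sum_b(N_b+A_b+A_b')\le\sqrt q\,\big(|N-A|+3|A'|\big)\le\sqrt{10q}\,\big(|N-A|^2+|A'|^2\big)^{1/2}.$$

Thus $v\ge1/(10q)$. Since $q\le7\ell/(3k)$ and $\kappa\le22k$, we obtain $v\ge k/(24\ell)\ge\kappa/(528\ell)$. ∎

### The proof of Theorem 7

**(a)** Consider the discrete-time chain with transition matrix $I-L$. Let $\vartheta_i$ be the expected number of steps until the chain, started at $i$, returns to $i$ or leaves $B_\ell(i)$. The rule

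$$z_i=\Sigma_{ii}/\vartheta_i$$

is $\ell$-local. Truncated return times are used in [15] to estimate stationary probabilities. Here they need not be accurate estimates.

Run the chain in stationarity over all integer times. Let $\mathcal A_i$ be the event that, from its last visit to $i$ at or before time $0$ up to time $0$, the chain stays in $B_\ell(i)$. Summing over the time of that visit gives

$$\pi_i:=\mathbb P(\mathcal A_i)=\mu_i\vartheta_i.$$

Suppose $i$ is among the $\ell+1$ most recently visited distinct agents. The trajectory since the last visit to $i$ contains at most $\ell+1$ agents, so each is within $\ell$ links of $i$. Hence $\mathcal A_i$ occurs. Almost surely, then, at least $\ell+1$ of these events occur, and $\sum_i\pi_i\ge\ell+1$. Since $\pi_i\le1$ and $\Sigma_{ii}\le1$,

$$v=\frac{\sum_i\pi_i^2/\Sigma_{ii}}{\big(\sum_i\pi_i/\Sigma_{ii}\big)^2}\le\frac1{\sum_i\pi_i/\Sigma_{ii}}\le\frac1{\ell+1}.$$

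**(b)** Take the cycle $1\to2\to\dots\to\ell+2\to1$ and add the detour $\ell+2\to\ell+3\to\dots\to n\to1$. Give the first link of the detour weight $\varepsilon\le1/2$, and all other links weight $1/2$. The balance equations give $\mu_j/\mu_1\le2\varepsilon$ for $j\ge\ell+3$.

Neither agent $1$ nor any of these agents $j$ has $\ell+2$ within $\ell$ links. Their susceptibilities therefore do not depend on $\varepsilon$, and $w_j/w_1\to0$ as $\varepsilon\to0$. The social power concentrates on $\ell+2$ agents, which gives $\liminf_{\varepsilon\to0}v\ge1/(\ell+2)$. ∎

## IV. Numerical Example

The values in this section are computed exactly. Take three agents on a path, with $W_{12}=W_{32}=1/4$ and $W_{21}=W_{23}=1/2$. Then $\mu=(2/5,1/5,2/5)$. All variances equal one, and the only correlation is $\Sigma_{13}=1/2$. Uniform susceptibilities give $v=13/25$. The optimum is $v^*=3/7$, attained at $w^*=(2/7,3/7,2/7)$. By Corollary 4, our dynamics converges to $\mathbf z=(2,2/3,2)$.

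The direct extension of the rule in [4] would let each agent descend the variance of the $w$-weighted average of her closed neighborhood. In this example it has no equilibrium. Agents $1$ and $3$ see no correlation, so both are at rest only if $w_1=w_2=w_3$. At that point agent $2$ is not at rest, because $(\Sigma w)_2=1/3$ differs from $v=4/9$.

Correlations can matter much more in a large population. Let $\xi_i=(s_i\eta_0+\eta_i)/\sqrt2$, where the $\eta$'s are uncorrelated with unit variance and $s_i=\pm1$ marks one of two camps. Suppose one camp holds $90\%$ of the agents. The susceptibilities that are optimal for uncorrelated errors give everyone equal power, and the variance exceeds $0.32$ for every $n$. Now suppose that link weights are at least $p$ and that each agent has $q$ members of each camp within $k$ links. Theorem 3 gives

$$v(\mathbf z(t))\le\frac1{4q}+\frac{2C(2k+1)}{p^k\,t},$$

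whatever the population size and the centralities.

## V. Conclusions

On any strongly connected network, agents who know their own covariances can learn asymptotically optimal susceptibilities without knowing centralities. Their progress is controlled by the influence available over short horizons, with an error term that does not grow with the population. For bounded opinions, a record of past guesses can replace the covariances.

Several questions remain. Unlike the rule of [4], ours uses a common clock, sends vector messages, and must run on the social network itself. It would be useful to know which of these requirements can be dropped. We have not optimized the constant $C$, and our lower bounds cover deterministic rules only. Finally, the rate is sharp for a covariance with negative entries, so nonnegatively correlated errors may admit stronger guarantees.

## Appendix

### A. Proof of Proposition 1

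For $t\ge1$, the vector field of (2) is continuous and globally Lipschitz in the state. This gives a unique global solution. Variation of constants yields

$$t^2a_{ij}(t)=(P_{t-1})_{ij}+\int_1^ts^2(P_{t-s})_{ij}\,g_j(s)\,ds,\qquad t^2y_j(t)=1+\int_1^ts^2g_j(s)\,ds.$$

Since $g\ge0$, we have $a_i\ge0$ and $c_i,y_i\ge t^{-2}$. Multiplying the first identity by $\mu_i$, summing over $i$ and using $\mu^\top P_u=\mu^\top$ proves (3).

Because $|\Sigma_{ij}|\le1$, we have $c_i+(\Sigma a_i)_i\ge0$. Hence $g_i\le1$ and $y_i(t)\le t$. The running opinions are unbiased because $a_i/c_i\in\Delta$. Differentiating $c_i\hat x_i=a_i^\top\mathbf x(0)$ gives (4). ∎

### B. Proof of Proposition 2

**(a)** Fix $S$ and let $h(u)$ be the vector with entries $h_j(S,u)$. For $j\notin S$, we have $\dot h_j=-(Lh)_j\ge0$. For $j\in S$, we have $h_j=1$, so $\dot h_j=0\ge-(Lh)_j$. Since $0\le z_j(u)\le1$, both cases give

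$$\dot h\ge-[\mathbf z(u)]Lh.$$

The transition matrices of (1) are stochastic. Let $\Phi$ be the one for the interval $[0,T]$. Variation of constants gives $h(T)\ge\Phi h(0)$. As $h(0)$ is the indicator of $S$, this reads $h_i(S,T)\ge\sum_{j\in S}\Phi_{ij}$.

**(b)** The case $k=0$ is immediate, so let $k\ge1$. Realize the walk as the chain $I-L$ stepping at the times of a Poisson process of rate one. By Markov's inequality, the first $k$ steps occur by time $2k$ with probability at least $1/2$. Independently, the chain begins with any prescribed path of at most $k$ links with probability at least $p^k$. Hence $h_i(S,2k)\ge p^k/2$ whenever $S$ meets $B_k(i)$.

**(c)** For every nonempty $S$, Markov's inequality gives $h_i(S,2t_{\rm hit})\ge1/2$. ∎
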